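# A Parisi Formula for Partitioned Least Squares with Gaussian Design and Many Large Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned least squares fits a linear model in which the coefficients of each group of features share a sign, and it optimizes over these signs. We determine what this optimization achieves with $N$ samples of $M$ independent Gaussian features, split into $K$ equal groups, when $K\to\infty$ and $M/K\to\infty$. For a nonzero response independent of the design, the threshold for an exact fit is $N=M/2+(c_\star+o(1))\sqrt{KM}$, where $c_\star$ is given by the ground state energy of an explicit mixed $p$-spin glass. When $N/M$ has a finite limit above $1/2$, we also treat Gaussian linear models with weak group effects. For these we obtain the leading term of the gain from optimizing the signs and, for all but countably many effect sizes, the limiting fraction of correct signs. In the same regime, branch and bound with least squares bounds visits $2^{(1-o(1))K}$ nodes with high probability. When the limit is below $1/2$, depth-first search visits at most $2K+1$. The main tool is a Gaussian approximation for the extremes of any subexponential family of sign-constrained least squares losses computed on the same Gaussian data.

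**Keywords:** Least Squares, Sign Constraints, Phase Transitions, Spin Glasses, Branch and Bound

## 1 Introduction

An analyst often knows that several features act on a response in the same direction without knowing which direction it is. Esposito, Cerrato and Locatelli [1] turned this knowledge into the Partitioned Least Squares (PartLS) problem. They showed that its optimum is the smallest of $2^K$ nonnegative least squares losses, one for each choice of group signs, and they proved NP-hardness. They also gave a branch and bound algorithm that was fast on random instances, and left its further study to future work.

Worst-case hardness leaves the typical behavior of the method open. How much does the search over signs lower the loss? How often are the reported signs right? How many samples of pure noise can the model fit exactly? When does branch and bound avoid enumeration? Each question concerns the joint law of $2^K$ strongly dependent convex programs.

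In this paper we answer these questions for isotropic Gaussian designs with many large groups. We show that the extremes of the $2^K$ losses behave like those of a Gaussian process on the cube. Its covariance is an explicit function of the overlap between sign vectors. Such a process is a mixed $p$-spin glass, so its maximum is given by the Parisi formula [2, 3].

For a single sign vector the picture is classical. The exact fit threshold is $N\approx M/2$ [4, 5, 6], the statistical dimension locates the threshold of any convex cone [7], and the limiting loss of one convex program is known in great generality [8, 9, 10]. A union bound shows that $K$ free signs move the threshold by at most $(1+o(1))\sqrt{KM\log 2/2}$. These results give neither a matching lower bound nor the constant.

The closest work we know on free signs is in statistical physics. Rotondo, Pastore and Gherardi [11] and Pastore et al. [12] ask when a hyperplane can avoid splitting any of several groups of points. For independent points this is the exact fit problem, viewed in the kernel of the design. They obtain annealed and replica estimates. Dembo, Montanari and Sen [13] proved a result of the same form as ours for extremal cuts of sparse random graphs. Their objective is a sum of independent terms, whereas ours is the value of a convex program. Sign-coherent groups also appear in the cooperative Lasso [14], which is convex and involves no search over signs.

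We borrow several techniques. The leave-one-out method is used as in [10], together with the second order Stein formula of Bellec and Zhang [15]. Our stability argument follows the one for the Lasso in [8]. The comparison of maxima follows Nourdin, Peccati and Viens [16].

For independent Gaussian features, we prove the following:

- a Gaussian approximation for the extreme losses of any growing family of $e^{o(M)}$ sign vectors, when $\lim N/M\in(1/2,\infty)$ (Theorem 1);
- the optimal value and the accuracy of the signs in that regime, for many large equal groups with weak effects (Theorem 2);
- the second order term of the exact fit threshold, for every such family of sign vectors (Theorem 3 and Corollary 1);
- a transition at $N/M=1/2$ from a linear to an almost complete search tree, for branch and bound with least squares bounds and many large equal groups (Theorem 4).

## 2 Model description

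We write $\|\cdot\|$ for the Euclidean and operator norms. Limits are taken as $M\to\infty$, and "with high probability" means with probability tending to one. For $s\in\{-1,1\}^M$ let

$$
O_s=\{w\in\mathbb R^M: s_jw_j\ge0\text{ for all }j\},\qquad F_s=\min_{w\in O_s}\|y-Xw\|^2 .
$$

**Definition 1.** Let $P$ be the $M\times K$ membership matrix of a partition of the features. The optimal value of PartLS is
$$p^\star=\min_{b\in\{-1,1\}^K}F_{Pb}.$$

This is the form PartitionedLS-b of [1], without an intercept. We say that there are *many large groups* if all groups have size $M/K$, $K\to\infty$ and $M/K\to\infty$. No further relation between $K$ and $M$ is required.

**Definition 2.** Fix $\theta,\tau\ge0$ and true signs $b^\circ\in\{-1,1\}^K$. In the *Gaussian model*,

$$
X=W/\sqrt N,\qquad y=X\big(\theta\sqrt{K/M}\,Pb^\circ+\tau z\big)+\varepsilon ,
$$

where $W\in\mathbb R^{N\times M}$, $z\in\mathbb R^M$ and $\varepsilon\in\mathbb R^N$ have independent standard normal entries.

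Each group thus has a coherent effect of norm $\theta$, comparable to the noise. If $\tau=0$ the partition is correct. If $\theta=0$ it is unrelated to the coefficients, like the arbitrary partitions tested in [1].

The covariance of the limiting process is built from the functions

$$
a(x)=\frac{\sqrt{1-x^2}+x\arcsin x}{\pi},\qquad \kappa_q(x)=\frac x2+q\,a(x),\qquad x,q\in[-1,1].
$$

They satisfy $0<a\le1/2$, $|\kappa_q|\le1$ and $|\kappa_q'|\le(1+|q|)/2$. For $\sigma=\pm1$, let $[x]_\sigma=(x+\sigma|x|)/2$ be the projection onto the half-line of sign $\sigma$. Standard normals $Z,Z'$ with correlation $\rho$ have $\mathbb E|ZZ'|=2a(\rho)$, so

$$
\mathbb E\,[Z]_\sigma[Z']_{\sigma'}=\tfrac12\kappa_{\sigma\sigma'}(\rho). \tag{1}
$$

For $\gamma\in(0,1]$, which will be the limit of $M/(2N)$, define

$$
\xi_\gamma(q)=\max_{|\rho|\le1}\ 4\int_0^\rho\big(1-\gamma+\gamma\kappa_q(x)-x\big)\,dx. \tag{2}
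$$

**Lemma 1.** *On $[-1,1]$ we have $\xi_\gamma(q)=\sum_{p\ge0}c_pq^p$ with all $c_p\ge0$.*

*Proof.* For $|q|<1$ the maximizer $\rho(q)$ is the fixed point of the contraction $\rho\mapsto1-\gamma+\gamma\kappa_q(\rho)$ of $[-1,1]$. The Taylor coefficients of $a$ are nonnegative, because $a'=\pi^{-1}\arcsin$. Hence the iterates started at zero are power series in $q$ whose coefficients are nonnegative, increase with the iteration, and sum to at most one. Their limit $\rho(q)$ has nonnegative coefficients.

The same then holds for $\xi_\gamma'(q)=4\gamma\int_0^{\rho(q)}a$. Also $\xi_\gamma(0)\ge0$. Since $\xi_\gamma$ is continuous, the expansion extends to $q=\pm1$. ∎

By Lemma 1 there is a centered Gaussian process $G^\gamma$ on $\{-1,1\}^M$ with
$$\mathbb E\,G^\gamma_sG^\gamma_{s'}=\xi_\gamma(\langle s,s'\rangle/M).$$
For equal groups, $b\mapsto G^\gamma_{Pb}$ has covariance $\xi_\gamma(\langle b,b'\rangle/K)$. Its ground state energy in a field $h$ is

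$$
\mathcal E_\gamma(h)=\lim_{K\to\infty}\mathbb E\max_{b\in\{-1,1\}^K}\Big\{\frac{G^\gamma_{Pb}}{\sqrt K}+\frac hK\sum_kb_k\Big\}. \tag{3}
$$

The limit exists by the Parisi formula [2, 3], which we recall. If $G_b$ has covariance $\xi(\langle b,b'\rangle/K)$ for a polynomial $\xi$ with nonnegative coefficients, then $K^{-1}\mathbb E\log\sum_b\exp(\sqrt K G_b+h\sum_kb_k)$ tends to

$$
\mathcal P(\xi,h)=\inf_\zeta\Big\{\mathbb E\,\Psi_\zeta\big(0,h+\sqrt{\xi'(0)}Z\big)-\frac12\int_0^1t\,\xi''(t)\zeta(t)\,dt\Big\}.
$$

Here $\zeta$ ranges over distribution functions on $[0,1]$, and $\Psi_\zeta$ solves $\partial_t\Psi=-\frac12\xi''(t)(\Psi_{xx}+\zeta(t)\Psi_x^2)$ with $\Psi(1,x)=\log(2\cosh x)$.

Replacing the maximum in (3) by the free energy at inverse temperature $\beta$ costs at most $\beta^{-1}\log2$. Truncating $\xi_\gamma$ to its part $\xi_{\gamma,n}$ of degree at most $n$ costs at most $(2\log2\sum_{p>n}c_p)^{1/2}$. Thus

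$$
\mathcal E_\gamma(h)=\lim_{n\to\infty}\lim_{\beta\to\infty}\beta^{-1}\mathcal P(\beta^2\xi_{\gamma,n},\beta h).
$$

By (3), $\mathcal E_\gamma$ is convex.

Besides Gaussian concentration, integration by parts and the Poincaré inequality, we use two facts about a standard Gaussian vector $\omega$. Let $\omega'=t\omega+\sqrt{1-t^2}\,\tilde\omega$, where $\tilde\omega$ is an independent copy. For locally Lipschitz $f_1,f_2$ with polynomially bounded gradients [17],

$$
\operatorname{Cov}(f_1(\omega),f_2(\omega))=\int_0^1\mathbb E\langle\nabla f_1(\omega),\nabla f_2(\omega')\rangle\,dt. \tag{4}
$$

For a 1-Lipschitz map $\varphi:\mathbb R^N\to\mathbb R^N$ [15, Theorem 2.1],

$$
\mathbb E\big(\langle\omega,\varphi(\omega)\rangle-\operatorname{div}\varphi(\omega)\big)^2\le\mathbb E\|\varphi(\omega)\|^2+N. \tag{5}
$$

## 3 The convex subproblems

Throughout this section $\theta=0$ and $M/(2N)\to\gamma\in(0,1)$. Constants $C$ and $L$ depend only on $\gamma$ and $\tau$. We set

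$$
\omega=(W,z,\varepsilon),\qquad w^\circ=\tau z,\qquad v=\frac{1+\tau^2}{1-\gamma},\qquad\delta_0=\frac{1-\gamma}4 .
$$

The variable $\Gamma=1+\|X\|+(\|z\|+\|\varepsilon\|)/\sqrt N$ has bounded moments of every order, and $\mathbb P(\Gamma>L)\le e^{-M}$ for a suitable $L$. Flipping a column of $X$ together with the matching entry of $z$ shows that $\bar F=\mathbb EF_s$ does not depend on $s$.

For $\eta\ge0$, let $w$ minimize $\|y-Xw\|^2+\eta\|w^\circ-w\|^2$ over $O_s$. The ridge term is only a device for the proof. Put

$$
e=w^\circ-w,\qquad r=\varepsilon+Xe,\qquad\lambda=X^\top r+\eta e .
$$

The optimality conditions are

$$
s_jw_j\ge0,\qquad s_j\lambda_j\le0,\qquad w_j\lambda_j=0. \tag{6}
$$

In view of (4), we compare this problem with a second one that has data $\omega'$ and signs $s'$. Its quantities carry a prime. With $q=\langle s,s'\rangle/M$, consider

$$
Y=\Big(\frac{\langle e,e'\rangle}N,\ \frac{\langle r,r'\rangle}N,\ \frac{\langle\lambda,\lambda'\rangle}N,\ \frac{\langle\lambda,s'\rangle}M\Big).
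$$

Define $\rho=\rho(t,q)\in[-1,1]$ and $Q=Q(t,q)$ by

$$
v\rho=t\tau^2+t^2(1+Q),\qquad Q=\gamma v\,\kappa_q(\rho). \tag{7}
$$

This is a fixed point equation for a $\gamma$-Lipschitz map of $[-1,1]$ into itself. So $\rho$ is unique and is Lipschitz in $(t,q)$. We will show that $Y$ is close to

$$
Y_\infty(t,q)=\Big(Q,\ \ t(1-\gamma)^2(1+Q),\ \ (1-\gamma)^2Q,\ \ -(1-\gamma)q\sqrt{v/(2\pi)}\Big).
$$

### 3.1 Regularized subproblems

**Lemma 2.** *For every $\eta\in(0,1]$ there is $c>0$ such that, for large $M$ and all $t,s,s'$, with probability at least $1-e^{-cM}$,*

$$
\|Y-Y_\infty(t,q)\|\le C\eta\qquad\text{and}\qquad\#\{j:|\lambda_j|\le\delta_0^2\}\le(\gamma+\delta_0)N .
$$

*Proof.* **Step 1: concentration.** Comparison with $w=0$ bounds $\|e\|,\|r\|,\|\lambda\|$ by $C_\eta\Gamma^3\sqrt N$. Take two data vectors $\omega_1,\omega_2$ with $\Gamma\le L$. At the minimizer for $\omega_1$, the gradients of the two objectives differ by at most $C_\eta\|\omega_1-\omega_2\|$. By strong convexity, $e,r,\lambda$ are therefore $C_\eta$-Lipschitz functions of $\omega$ on $\{\Gamma\le L\}$.

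Fix a Lipschitz function $\psi$ lying between the indicators of $[-\delta_0^2,\delta_0^2]$ and $[-2\delta_0^2,2\delta_0^2]$. On $\{\Gamma,\Gamma'\le L\}$, the statistics $Y$, $\langle\varepsilon,r\rangle/N$ and $\sum_j\psi(\lambda_j)/N$ are $C_\eta N^{-1/2}$-Lipschitz in $(\omega,\tilde\omega)$. Apply Gaussian concentration to bounded Lipschitz extensions of them. Each statistic then deviates from its mean by any fixed amount with exponentially small probability, and its variance tends to zero.

It remains to estimate the means. By compactness it suffices to treat sequences along which $t$, $q$ and the bounded means below converge. Denote the limits by

$$
\frac{\mathbb E\|r\|^2}N\to R,\quad\frac{\mathbb E\|e\|^2}N\to H,\quad\frac{\mathbb E\langle\varepsilon,r\rangle}N\to D,\quad\frac{\mathbb E\langle r,r'\rangle}N\to Q_r,\quad\frac{\mathbb E\langle e,e'\rangle}N\to Q_e .
$$

**Step 2: integration by parts.** Let $A$ be the support of $w$. Let $B$ be $(X_A^\top X_A+\eta I)^{-1}$, padded with zeros to size $M\times M$, and let $J=I-XBX^\top$. We may assume that $\mathbb E\operatorname{tr}B/N\to\chi$.

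A locally Lipschitz function has zero gradient almost everywhere on its zero set. So, almost everywhere, the coordinates of $w$ outside $A$ have zero derivative. Differentiating $\lambda_A=0$ with respect to $(X,\varepsilon)$ gives

$$
de=-B\big(dX^\top r+X^\top(d\varepsilon+dX\,e)\big),\qquad dr=J(d\varepsilon+dX\,e)-XB\,dX^\top r .
$$

Hence

$$
\mathbb E\langle\varepsilon,r\rangle=\mathbb E\operatorname{tr}J=N-\mathbb E|A|+\eta\,\mathbb E\operatorname{tr}B. \tag{8}
$$

Since $J\succeq\eta(\eta+\|X\|^2)^{-1}I$, we have $D>0$. Cauchy–Schwarz gives $R\ge D^2$. In the same way, $\mathbb E\langle r',\varepsilon\rangle=t\,\mathbb E\operatorname{tr}J'$ and

$$
\mathbb E\langle r',Xe\rangle=\frac1N\mathbb E\Big[-\langle r,r'\rangle\operatorname{tr}B+t\langle e,e'\rangle\operatorname{tr}J'-\langle r',(XB+tX'B')e\rangle\Big].
$$

The last term contributes $O_\eta(1)$. The normalized traces are bounded and the inner products concentrate. Adding the two identities and dividing by $N$ gives the first equation below. The second is the case $t=1$, $s'=s$.

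$$
(1+\chi)Q_r=tD(1+Q_e),\qquad(1+\chi)R=D(1+H). \tag{9}
$$

**Step 3: one feature.** Take any index $j=j(M)$ and let $x$ be the $j$-th column of $X$. Let $\varphi(u)$ be the residual of the problem in which feature $j$ is deleted from both $X$ and $w^\circ$, and $\varepsilon$ is replaced by $u$.

The map $\varphi$ is the identity minus a proximal map. It is therefore monotone and 1-Lipschitz, and $2\varphi$ is the gradient of the optimal value. It is independent of $(x,\varepsilon,w_j^\circ)$.

Fix $e_j=\alpha$ and minimize over the other coordinates. Half the derivative of the result is

$$
\Lambda(\alpha)=\langle x,\varphi(\varepsilon+\alpha x)\rangle+\eta\alpha .
$$

This function increases with slope between $\eta$ and $\|x\|^2+\eta$. At the optimum, $r=\varphi(\varepsilon+e_jx)$ and $\lambda_j=\Lambda(e_j)$.

Put $g=\Lambda(0)$. Either $e_j=w_j^\circ$ or $\Lambda(e_j)=0$, so $|e_j|\le|w^\circ_j|+|g|/\eta$. Given everything except $(x,x')$, the pair $(g,g')$ is centered Gaussian, with variances $\|\varphi(\varepsilon)\|^2/N$ and $\|\varphi'(\varepsilon')\|^2/N$ and covariance $t\langle\varphi(\varepsilon),\varphi'(\varepsilon')\rangle/N$. Here, too, the prime refers to the second problem.

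Thus $g,e_j,\lambda_j$ have bounded moments of every order, and $\|r-\varphi(\varepsilon)\|\le|e_j|\|x\|=O_{\mathbb P}(1)$. By Step 1, $(g,g')$ converges in law to a Gaussian pair with variances $R$ and covariance $tQ_r$, independent of $(w_j^\circ,w_j^{\circ\prime})$.

Set $\nu=D+\eta$. We claim that, for each fixed $\alpha$,

$$
\Lambda(\alpha)=g+\nu\alpha+o_{\mathbb P}(1). \tag{10}
$$

The function $x\mapsto\langle x,\varphi(\varepsilon+\alpha x)-\varphi(\varepsilon)\rangle$ has gradient of norm at most $2|\alpha|\|x\|$. Its variance over $x$ is therefore at most $4\alpha^2/N$. Its mean over $x$ is $\alpha\,\mathbb E_x\operatorname{div}\varphi(u)/N$, where $u=\varepsilon+\alpha x$.

The vector $u$ has law $\mathcal N(0,(1+\alpha^2/N)I)$ and is independent of $\varphi$. After rescaling, (5) gives

$$
\frac{\operatorname{div}\varphi(u)}N=\frac{\langle u,\varphi(u)\rangle}N+o_{\mathbb P}(1)=\frac{\langle\varepsilon,r\rangle}N+o_{\mathbb P}(1)=D+o_{\mathbb P}(1).
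$$

The left side lies in $[0,1]$, so its conditional expectation also tends to $D$. This proves (10).

By monotonicity, (10) holds uniformly on compact intervals, and so it holds at $\alpha=e_j$. That is,

$$
w_j+\lambda_j/\nu=Z_j+o_{\mathbb P}(1),\qquad Z_j=w_j^\circ+g/\nu .
$$

Now (6) yields

$$
w_j=[Z_j]_{s_j}+o_{\mathbb P}(1),\qquad\lambda_j=\nu[Z_j]_{-s_j}+o_{\mathbb P}(1). \tag{11}
$$

The limit of $(Z_j,Z_j')$ is Gaussian. Its variance $V>0$ and correlation $\hat\rho$ satisfy

$$
V=\tau^2+R/\nu^2,\qquad V\hat\rho=t\tau^2+tQ_r/\nu^2. \tag{12}
$$

We now average (11) over $j$, using the moment bounds, identity (1), and $\mathbb E\,w_j^\circ[Z_j']_{\sigma}\to t\tau^2/2$. This gives

$$
\begin{gathered}
H=\gamma V,\qquad Q_e=\gamma V\kappa_q(\hat\rho),\\
\frac{\mathbb E\langle\lambda,\lambda'\rangle}N\to\nu^2Q_e,\qquad\frac{\mathbb E\langle\lambda,s'\rangle}M\to-\nu q\sqrt{\frac V{2\pi}} .
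\end{gathered} \tag{13}
$$

Likewise $\mathbb E\langle\lambda,w^\circ\rangle/N\to\gamma\nu\tau^2$. The events $w_j\ne0$ and $\lambda_j\ne0$ are disjoint, and by (11) each has probability at least $1/2-o(1)$. Hence $\mathbb E|A|/N\to\gamma$.

**Step 4: solving the equations.** Equation (8) and the identity $\|r\|^2=\langle\varepsilon,r\rangle+\langle\lambda,w^\circ\rangle-\eta\|e\|^2$ give

$$
D=1-\gamma+\eta\chi,\qquad R=D+\gamma\nu\tau^2-\eta H .
$$

So $\nu\ge D\ge1-\gamma$ and $R\le\nu(1+\gamma\tau^2)$, whence $V\le v$. From (9) and $R\ge D^2$ we get $1+\chi\le(1+\gamma v)/(1-\gamma)$. It follows that, up to errors at most $C\eta$,

$$
D=\nu=1-\gamma,\qquad R=(1-\gamma)(1+\gamma\tau^2),\qquad V=v,\qquad\frac R{1+H}=(1-\gamma)^2 .
$$

By (9), $Q_r=tR(1+Q_e)/(1+H)$. Together with (12) and (13), this shows that $\hat\rho$ solves (7) up to $C\eta$. The contraction property gives $|\hat\rho-\rho|\le C\eta$, and so $\mathbb EY$ is within $C\eta+o(1)$ of $Y_\infty$.

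Finally, the limit of $\nu Z_j$ has standard deviation at least $\sqrt R\ge1-\gamma$. Therefore

$$
\limsup\frac1N\sum_j\mathbb E\psi(\lambda_j)\le2\gamma\Big(\frac12+\frac{\delta_0^2}{1-\gamma}\Big)\le\gamma+\frac{\delta_0}2 .
$$

Both assertions now follow from Step 1. ∎

### 3.2 Removing the regularization

When $N<M$ the original problem is not strongly convex. Stability comes instead from the fact that about half of the constraints are strictly active.

**Lemma 3.** *Let $\eta=0$. For every $\delta>0$ there is $c>0$ such that, for large $M$ and all $t,s,s'$, the following holds with probability at least $1-e^{-cM}$. All minimizers $w,w'$ of the two problems satisfy*

$$
\|Y-Y_\infty(t,q)\|\le\delta,\qquad\|w\|,\|w'\|\le C\sqrt N .
$$

*Proof.* We first show that, for some $c_0>0$ and outside an exponentially unlikely event,

$$
\|Xu\|\ge c_0\|u\|\quad\text{whenever $u$ has at most }(1-\delta_0)N\text{ nonzero entries}. \tag{14}
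$$

A fixed unit vector has $\|Xu\|\le2c_0$ with probability at most $(4c_0)^N$. The sparse unit vectors have a $(c_0/L)$-net of size at most $2^M(3L/c_0)^{(1-\delta_0)N}$. For small $c_0$ the product of these bounds is at most $e^{-M}$. Together with $\|X\|\le L$, this proves (14).

Let $w,e,r,\lambda$ now denote the solution for a small $\eta>0$. Lemma 2 with $t=1$, $s'=s$ lets us assume that these vectors have norm at most $C\sqrt N$, with $C$ independent of $\eta$.

Let $w+d$ be any minimizer for $\eta=0$. Then $\|r-Xd\|^2\le\|r\|^2$, and (6) gives $\lambda_jd_j=-|\lambda_j||d_j|$. Hence

$$
\|Xd\|^2+2\sum_j|\lambda_j||d_j|\le2\eta\|e\|\|d\|\le C\eta\sqrt N\|d\|. \tag{15}
$$

Let $I=\{j:|\lambda_j|\le\delta_0^2\}$. By (15), $\|d_{I^c}\|_1\le C\eta\sqrt N\|d\|$. Write $d=d^{(1)}+d^{(2)}$, where $d^{(1)}$ keeps the coordinates in $I$ and the $\lceil\delta_0N\rceil$ largest remaining ones in absolute value. Then

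$$
\|d^{(2)}\|\le\|d_{I^c}\|_1/\sqrt{\delta_0N}\le C\eta\|d\| .
$$

By Lemma 2, (14) applies to $d^{(1)}$. Thus $\|Xd\|\ge(c_0-C\eta)\|d\|$, and for small $\eta$ inequality (15) gives $\|d\|\le C\eta\sqrt N$.

Passing to $\eta=0$ therefore moves $e,r,\lambda$ by at most $C\eta\sqrt N$. The same holds for the second problem, so $Y$ moves by at most $C\eta$. It remains to choose $\eta$ small in terms of $\delta$. ∎

At $t=q=1$ we have $\rho=1$. Since $F_s\le\|y\|^2$, Lemma 3 gives

$$
\bar F/N\to(1-\gamma)(1+\gamma\tau^2). \tag{16}
$$

### 3.3 Gaussian approximation

**Theorem 1.** *Consider the Gaussian model with $\theta=0$ and $M/(2N)\to\gamma\in(0,1)$. Let $\mathcal S\subseteq\{-1,1\}^M$ be deterministic, with $\ell=\log|\mathcal S|\to\infty$ and $\ell=o(M)$. For any deterministic numbers $(f_s)$, which may depend on $M$, and for either choice of sign,*

$$
\max_{s\in\mathcal S}\Big\{\pm\frac{\bar F-F_s}{(1+\tau^2)\sqrt N}+f_s\Big\}=\mathbb E\max_{s\in\mathcal S}\{G_s^\gamma+f_s\}+o_{\mathbb P}(\sqrt\ell).
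$$

*Proof.* **Step 1: gradients.** Define $\tilde F_s$ by adding the constraint $\|w\|\le C\sqrt N$, with the constant of Lemma 3. With high probability $\tilde F_s=F_s$ for all $s\in\mathcal S$. Both lie in $[0,\|y\|^2]$, so $\mathbb E\tilde F_s=\bar F+o(1)$.

The function $\tilde F_s$ is a minimum of polynomials in $\omega$ over a compact set, so it is locally Lipschitz. Wherever it is differentiable, its gradient is that of the objective at a minimizer:

$$
\nabla\tilde F_s=2\big(re^\top/\sqrt N,\ \tau X^\top r,\ r\big),\qquad\|\nabla\tilde F_s\|\le C\Gamma^3\sqrt N .
$$

By Lemma 3, $N^{-1}\langle\nabla\tilde F_s(\omega),\nabla\tilde F_{s'}(\omega')\rangle$ is close to

$$
T(t,q)=4(1-\gamma)^2\big[t(1+Q)^2+\tau^2Q\big]
$$

outside an exponentially unlikely event. There are only $e^{o(M)}$ pairs $(s,s')$. Using the gradient bound on the exceptional events, we obtain

$$
\Delta:=\int_0^1\mathbb E\max_{s,s'\in\mathcal S}\Big|\frac{\langle\nabla\tilde F_s(\omega),\nabla\tilde F_{s'}(\omega')\rangle}N-T(t,q)\Big|\,dt\to0. \tag{17}
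$$

**Step 2: the covariance.** Fix $q$, put $U(x)=1+\gamma v\kappa_q(x)$, and let

$$
\Omega(t,x)=\tfrac12t^2U(x)^2+t\tau^2U(x)-v\int_0^xu\,U'(u)\,du .
$$

By (7), $\partial_x\Omega$ vanishes along the Lipschitz path $x=\rho(t,q)$, which starts at zero. With $\rho_1=\rho(1,q)$, it follows that

$$
\int_0^1\big[t(1+Q)^2+\tau^2(1+Q)\big]dt=\Omega(1,\rho_1).
$$

Substituting $U(\rho_1)=v\rho_1-\tau^2$ and integrating by parts gives

$$
\Omega(1,\rho_1)=v^2\int_0^{\rho_1}\big(1-\gamma+\gamma\kappa_q(x)-x\big)dx-\frac{\tau^4}2 .
$$

The integrand is decreasing and, by (7), vanishes at $\rho_1$. So $\rho_1$ is the maximizer in (2), and

$$
\int_0^1T(t,q)\,dt=(1+\tau^2)^2\xi_\gamma(q)-(1-\gamma)^2(4\tau^2+2\tau^4). \tag{18}
$$

**Step 3: interpolation.** Let
$$S_s=\pm\frac{\mathbb E\tilde F_s-\tilde F_s}{(1+\tau^2)\sqrt N},\qquad \Phi(x)=\frac1\beta\log\sum_{s\in\mathcal S}\exp\big(\beta(x_s+f_s)\big).$$
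The function $\Phi$ exceeds $\max_s(x_s+f_s)$ by a number in $[0,\ell/\beta]$. The entries of its Hessian sum to zero, and their absolute values sum to at most $2\beta$.

Take $G^\gamma$ independent of the data. Apply (4) to $S$ and Gaussian integration by parts to $G^\gamma$. For $0<u<1$ this gives

$$
\frac d{du}\mathbb E\,\Phi\big(\sqrt u\,S+\sqrt{1-u}\,G^\gamma\big)=\frac12\sum_{s,s'}\mathbb E\Big[\partial_{ss'}\Phi\cdot\Big(\int_0^1\langle\nabla S_s(\omega),\nabla S_{s'}(\omega')\rangle dt-\xi_\gamma(q)\Big)\Big].
$$

The last term of (18) does not depend on $q$, so it contributes nothing to this sum. By (17), the derivative is at most $\beta\Delta$ in absolute value. Optimizing over $\beta$ yields

$$
\big|\mathbb E\max_s(S_s+f_s)-\mathbb E\max_s(G^\gamma_s+f_s)\big|\le2\sqrt{\ell\Delta}=o(\sqrt\ell).
$$

Finally, the gradient of $\max_s(S_s+f_s)$ has norm at most $C\Gamma^3$. By the Poincaré inequality its variance is bounded, which completes the proof. ∎

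## 4 Quality of the optimal solution

### 4.1 Optimal value and accuracy of the signs

**Theorem 2.** *Consider the Gaussian model with many large groups and $M/(2N)\to\gamma\in(0,1)$. Let $\bar F$ be the mean loss of a fixed sign vector at $\theta=0$, and put*

$$
h=2\theta\sqrt{\frac{\gamma(1-\gamma)}{\pi(1+\tau^2)}} .
$$

*Then*

$$
p^\star=\bar F-(1+\tau^2)\,\mathcal E_\gamma(h)\sqrt{KN}+o_{\mathbb P}(\sqrt{KN}).
$$

*Suppose moreover that $\mathcal E_\gamma$ is differentiable at $h$, which holds for all but countably many $\theta$. Then every optimal sign vector $\hat b$ satisfies*

$$
\frac{\#\{k:\hat b_k=b^\circ_k\}}K\to\frac{1+\mathcal E_\gamma'(h)}2\qquad\text{in probability}.
$$

*Proof.* Let $d=\theta\sqrt{K/M}\,Pb^\circ$. Write $F_s^\theta$ for the loss with effect size $\theta$, and let $\lambda_s$ be the vector $\lambda$ for signs $s$ at $\theta=\eta=0$. The squared distance to the cone $XO_s$ is convex with a 2-Lipschitz gradient. Hence

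$$
0\le F_s^\theta-F_s^0-2\langle\lambda_s,d\rangle\le\|Xd\|^2\le\|X\|^2\theta^2K=o_{\mathbb P}(\sqrt{KN}).
$$

Let $q_b=\langle b,b^\circ\rangle/K$. Apply the last component of Lemma 3 with $s'=Pb^\circ$, and take a union bound. Uniformly in $b$,

$$
\begin{aligned}
2\langle\lambda_{Pb},d\rangle&=-2\theta\sqrt{KM}\Big((1-\gamma)q_b\sqrt{v/(2\pi)}+o_{\mathbb P}(1)\Big)\\
&=-(1+\tau^2)\sqrt{KN}\,\big(hq_b+o_{\mathbb P}(1)\big).
\end{aligned}
$$

Put $S_b=(\bar F-F^\theta_{Pb})/((1+\tau^2)\sqrt{KN})$ and fix $u\in\mathbb R$. Apply Theorem 1 with $\ell=K\log2$ and $f_{Pb}=\sqrt K(h+u)q_b$. The law of $(G^\gamma_{Pb})$ is unchanged when $b$ is multiplied coordinatewise by $b^\circ$. Therefore

$$
\max_b\,(S_b+uq_b)\to\mathcal E_\gamma(h+u)\qquad\text{in probability}.
$$

The case $u=0$ is the first assertion. Any optimal $\hat b$ maximizes $S_b$, so

$$
uq_{\hat b}\le\mathcal E_\gamma(h+u)-\mathcal E_\gamma(h)+o_{\mathbb P}(1).
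$$

Taking small $u$ of both signs gives $q_{\hat b}\to\mathcal E'_\gamma(h)$. The fraction of correct signs is $(1+q_{\hat b})/2$. ∎

### 4.2 The exact fit threshold

Let $W_n$ consist of the first $n$ rows of an infinite standard Gaussian array with $M$ columns. Define

$$
N_s=\max\{n\ge0:W_nO_s=\mathbb R^n\}.
$$

This is the largest sample size at which the signs $s$ can fit every response. Wendel's theorem [4] says that $N_s$ is binomial with parameters $M-1$ and $1/2$.

Section 3 does not apply at $\gamma=1$. We reach this case through the approximate kinematic formula [7, Theorem 7.1]. Let $\mathcal C\subseteq\mathbb R^N$ be a closed convex cone with statistical dimension $d=\mathbb E\|\Pi_{\mathcal C}\varepsilon\|^2$, where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. Let $E$ be a uniformly random subspace of codimension $k$. Then $\mathcal C\cap E=\{0\}$ if $k\ge d+u$, and $\mathcal C\cap E\ne\{0\}$ if $k\le d-u$. Each statement fails with probability at most

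$$
4\exp\Big(-\frac{u^2}{8(d+u)}\Big). \tag{19}
$$

**Theorem 3.** *Let $\mathcal S\subseteq\{-1,1\}^M$ be deterministic, with $\ell=\log|\mathcal S|\to\infty$ and $\ell=o(M)$. Then*

$$
\begin{aligned}
\max_{s\in\mathcal S}N_s&=\frac M2+\sqrt{\frac M2}\ \mathbb E\max_{s\in\mathcal S}G_s^1+o_{\mathbb P}(\sqrt{M\ell}),\\
\min_{s\in\mathcal S}N_s&=\frac M2-\sqrt{\frac M2}\ \mathbb E\max_{s\in\mathcal S}G_s^1+o_{\mathbb P}(\sqrt{M\ell}).
\end{aligned}
$$

*Proof.* Fix $\gamma\in(1/2,1)$. Take $N=\lfloor M/(2\gamma)\rfloor$, $X=W_N/\sqrt N$ and $\theta=\tau=0$, and put $u=5\sqrt{(1-\gamma)N\ell}$. Let $\mathcal C_s$ be the polar cone of $XO_s$, and let $d_s$ be its statistical dimension given $X$.

We have $F_s=\|\Pi_{\mathcal C_s}\varepsilon\|^2$, and $\sqrt{F_s}$ is 1-Lipschitz in $\varepsilon$. So, with high probability, $|\sqrt{F_s}-\sqrt{d_s}|\le1+2\sqrt\ell$ for all $s\in\mathcal S$. By Lemma 3, $F_s/N\to1-\gamma$ in probability, uniformly on $\mathcal S$. Hence $d_s/N$ has the same uniform limit, and $|F_s-d_s|\le u$ for all $s$ with high probability.

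For $n\le N$, we have $N_s\ge n$ exactly when $\mathcal C_s$ meets the span of the first $n$ coordinate vectors only at zero. Multiplying $X$ on the left by an independent uniform orthogonal matrix changes neither its law nor any $d_s$. We may therefore apply (19) conditionally on the unrotated matrix. Its exponent is $-(25/8+o(1))\ell$, which allows a union bound over $\mathcal S$. With high probability,

$$
|N_s-(N-F_s)|\le2u+2\qquad\text{for all }s\in\mathcal S. \tag{20}
$$

For a single $s$, Wendel's theorem gives $N_s=M/2+O_{\mathbb P}(\sqrt M)$. The Poincaré inequality for $\tilde F_s$ gives $F_s=\bar F+O_{\mathbb P}(\sqrt M)$. So (20) forces $|N-\bar F-M/2|\le3u$ for large $M$. Theorem 1 now yields, with high probability,

$$
\Big|\max_sN_s-\frac M2-\sqrt N\,\mathbb E\max_sG_s^\gamma\Big|\le6u .
$$

By (2), $|\xi_\gamma-\xi_1|\le8(1-\gamma)$. The interpolation in the proof of Theorem 1, applied to two Gaussian processes, gives

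$$
\big|\mathbb E\max_sG^\gamma_s-\mathbb E\max_sG^1_s\big|\le2\sqrt{8(1-\gamma)\ell}.
$$

Also $\xi_1(1)=1/2$, so $\mathbb E\max_sG_s^1\le\sqrt\ell$. Thus the error in the first formula is, with high probability, at most an absolute constant times $\sqrt{(1-\gamma)M\ell}$. Letting $\gamma\uparrow1$ proves that formula. The second follows from the opposite sign in Theorem 1. ∎

**Corollary 1.** *Suppose there are many large groups, $X$ has i.i.d. centered Gaussian entries, and $y\ne0$ is independent of $X$. Let $c_\star=\mathcal E_1(0)/\sqrt2$. For every $\delta>0$,*

$$
\mathbb P(p^\star=0)\to
\begin{cases}
1&\text{if }N\le M/2+(c_\star-\delta)\sqrt{KM},\\
0&\text{if }N\ge M/2+(c_\star+\delta)\sqrt{KM}.
\end{cases}
$$

*Proof.* By rotation invariance, assume that $y$ is a multiple of the last coordinate vector. If $N\le\max_bN_{Pb}$, then $p^\star=0$.

Conversely, $p^\star=0$ gives a nonzero $w$ in some $O_{Pb}$ with $W_{N-1}w=0$. By general position, the columns in the support of $w$ span $\mathbb R^{N-1}$. With their signs they have a strictly positive linear dependence, so they generate $\mathbb R^{N-1}$ as a cone. Hence $N-1\le\max_bN_{Pb}$.

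Theorem 3 and (3) complete the proof. ∎

**Remark 1.** The expansion of $\xi_1$ starts with $4q^2/\pi^2$. Keeping only this term gives a lower bound on $c_\star$, and the union bound gives an upper bound:

$$
\frac2\pi\,\mathsf P_*\le c_\star\le\sqrt{\frac{\log2}2}.
$$

Here $\mathsf P_*$ is the Sherrington–Kirkpatrick ground state energy, numerically about $0.7632$ [13]. The two bounds are about $0.486$ and $0.589$.

## 5 Complexity of branch and bound

We consider the version of PartLS-bnb used in the experiments of [1]. A node fixes the signs of some groups. Its lower bound is the least squares loss under those sign constraints, with the other groups unconstrained.

A node is closed if this bound is at least the best feasible value found so far, or if the relaxed solution is feasible for PartLS. Otherwise the algorithm branches on the sign of a free group.

**Theorem 4.** *Consider the Gaussian model with many large groups, and fix $\delta\in(0,1/2)$. Each of the following holds with high probability.*

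1. *If $N\le M/2-(c_\star+\delta)\sqrt{KM}$, depth-first search visits at most $2K+1$ nodes.*
2. *If $M/(2N)\to\gamma\in(0,1)$, the algorithm visits at least $2^{\lfloor(1-\delta)K\rfloor}$ nodes. This holds for every branching rule and node order, even if an optimal solution is supplied at the start.*

*Proof.* In the first case, Theorem 3 shows that every sign vector has zero loss. The first descent therefore finds a feasible solution of value zero within $K$ branchings. Each pending sibling is then closed as soon as it is visited.

For the second case, assume first that $\theta=0$. Take a node with at least $\delta K$ free groups. Complete its signs in two opposite ways on those groups, obtaining $s,s'$ with $q\le1-2\delta$. The midpoint of the two corresponding minimizers is feasible for the relaxation, and its residual is $(r+r')/2$.

Apply Lemma 3 with $t=1$ to all $4^K=e^{o(M)}$ pairs of sign vectors. By (7) and (16), uniformly over such nodes,

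$$
\frac1N\Big\|\frac{r+r'}2\Big\|^2=\frac{\bar F}N-\frac{(1-\gamma)^2v}2\big(1-\rho(1,q)\big)+o_{\mathbb P}(1).
$$

The same lemma gives $p^\star/N=\bar F/N+o_{\mathbb P}(1)$. Since $\kappa_q\le1-\delta$ for these $q$,

$$
1-\rho(1,q)=\gamma\big(1-\kappa_q(\rho(1,q))\big)\ge\gamma\delta .
$$

So the bound at every such node is below $p^\star$ by a fixed positive multiple of $N$. A fixed $\theta>0$ moves $y$ by $O_{\mathbb P}(\sqrt K)=o_{\mathbb P}(\sqrt N)$. This changes all these optimal values by $o_{\mathbb P}(N)$ and preserves the gap.

Either reason for closing a node requires its bound to be at least $p^\star$. Hence every node with at least $\delta K$ free groups is expanded, and the search contains a complete binary tree of depth $\lfloor(1-\delta)K\rfloor$. ∎

**Remark 2.** All eighteen branch and bound instances reported in [1] have $N\le M/2$. Their designs are uniform rather than Gaussian, so Theorem 4 does not apply to them directly. It suggests that the observed speedup comes from the abundance of exact fits.

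## 6 Conclusions

For isotropic Gaussian designs with many large equal groups, one explicit family of spin glasses describes the effect of optimizing the signs in PartLS. Its ground state energy gives the shift of the exact fit threshold. When $\lim N/M>1/2$ and the group effects are weak, it also gives the reduction in training loss, and its derivative, where it exists, gives the fraction of correct signs. In that regime branch and bound with least squares bounds does not improve the exponent of enumeration.

The proofs do not cover correlated features or groups of bounded size, and Theorem 4 does not cover the semidefinite bounds proposed in [1]. It also remains open whether a polynomial-time algorithm can attain the gain in Theorem 2, or can find exact fits up to the threshold in Corollary 1.

## References

1. R. Esposito, M. Cerrato, M. Locatelli. Partitioned least squares. arXiv:2006.16202.
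2. M. Talagrand. The Parisi formula. *Ann. of Math.* 163, 2006.
3. D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42, 2014. See also *The Sherrington–Kirkpatrick Model*, Springer, 2013.
4. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.
5. T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.
6. D. L. Donoho, J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.* 43, 2010.
7. D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
8. M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58, 2012.
9. C. Thrampoulidis, E. Abbasi, B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory* 64, 2018.
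10. N. El Karoui. On the impact of predictor geometry on the performance of high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 2018.
11. P. Rotondo, M. Pastore, M. Gherardi. Beyond the storage capacity: data-driven satisfiability transition. *Phys. Rev. Lett.* 125, 2020.
12. M. Pastore, P. Rotondo, V. Erba, M. Gherardi. Statistical learning theory of structured data. *Phys. Rev. E* 102, 2020.
13. A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* 45, 2017.
14. J. Chiquet, Y. Grandvalet, C. Charbonnier. Sparsity with sign-coherent groups of variables via the cooperative-Lasso. *Ann. Appl. Stat.* 6, 2012.
15. P. C. Bellec, C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021. arXiv:1811.04121.
16. I. Nourdin, G. Peccati, F. G. Viens. Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124, 2014.
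17. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
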